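\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Storage limits for chatter detection in time series of graphs: the exponent $7/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Locality statistics for time series of graphs differ in how much of the past they store. This paper determines how much storage is needed to detect a randomly placed chatter anomaly. The graphs have $n$ vertices and independent edges, and the baseline edge probabilities are unknown and arbitrary, subject to expected degrees at most $n/2$. At the change-point, each missing edge inside a uniformly random set of $m$ vertices is added with a fixed probability $\delta\in(0,1)$. A detector sees the current graph and an $s$-bit summary of a bounded number of earlier graphs; computation and a shared random seed are free. For $\log^{24}n\le m=o(\sqrt{n/\log n})$, we prove that the least $s$ permitting consistent detection is $n^2/m^{7/2}$, up to logarithmic factors. In this model, the storage used by the locality statistic $\Psi$ therefore suffices for groups of size $n^{2/7+o(1)}$, and no statistic improves that exponent. The required storage also drops from $n^{1/4+o(1)}$ to $O(\log n)$ bits as $m$ passes $\sqrt n$.
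\end{abstract}

\section{Introduction}
A change in a dynamic network can only be recognized by comparison with what was normal before. When the network already contains many active groups, a dense group in the current graph may well be an old one. A detector must then remember something about the past, and it is natural to ask how much.

Wang, Tang, Park and Priebe \cite{WTPP} study scan statistics built from two locality statistics. The first, $\Psi$, which \cite{PCMP} applied to the Enron corpus, counts the edges in the neighborhood of each vertex of each graph. The second, $\Phi$, counts the edges of past graphs inside present neighborhoods. For a stochastic block model in which one block of size $m$ starts to chatter, \cite{WTPP} places the onset of power at $m$ of order $\sqrt n$, and finds $\Psi$ inadmissible at radius one. It also notes an advantage of $\Psi$: a few numbers per vertex are carried forward, whereas $\Phi$ needs whole graphs. Adapting $\Phi$ to streaming data is listed there as an open problem. This suggests the question treated here. With a given amount of storage, and in particular with the storage of $\Psi$, how small a chatty group can \emph{any} statistic detect?

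Without storage constraints, \cite{ACV} gives detection boundaries for a dense subgraph of a homogeneous graph, \cite{BCHV} treats inhomogeneous graphs, and \cite{GGCL} studies two-sample tests. Sketch-based detectors of dense subgraphs are designed in \cite{Bhatia}. The closest work that we know concerns planted cliques in a single homogeneous graph. In \cite{RS}, $n^2/m^2$ edge queries are shown to be necessary and sufficient, up to logarithms. The vertex sampling used there also gives a summary of that size for our problem. Lower bounds of order $n^2/m^4$ are proved in \cite{RWYZ} for linear sketches and in \cite{GHPS} for bicliques in streams, again up to logarithms. The latter paper also obtains $n^2/m^3$ against an adversary who deletes edges. These lower bounds restrict access to the graph containing the anomaly. They do not apply here, since our detector sees that graph in full.

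In this paper we allow an arbitrary baseline with expected degrees at most $n/2$, and we place the anomalous group at random. For a bounded window and $\log^{24}n\le m=o(\sqrt{n/\log n})$, we prove upper and lower bounds of order $n^2/m^{7/2}$ that match up to logarithms. The upper bound uses unlimited computation. The lower bound uses baselines with many overlapping groups, and is not asserted for block models with a fixed number of blocks.

Several tools are borrowed. Lemma~\ref{lem:fisher} is a case of the Fisher information bound of Barnes, Han and \"Ozg\"ur \cite{BHO}. Poincar\'e inequalities were used for communication lower bounds in \cite{AJP}. Our witness matrix is in the spirit of weak regularity \cite{FK}, and we compress it by a standard random projection \cite{Ach}. The new ingredients are a stable description of the sharply bounded groups of an arbitrary graph, and a ladder of partly formed groups that conceals the arrival of a new one.

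The model is given in \S~\ref{sec:model} and the testing problem in \S~\ref{sec:problem}. We define the detector in \S~\ref{sec:stat} and state its power in \S~\ref{sec:upper}. The bound for all detectors is in \S~\ref{sec:lower}, and \S~\ref{sec:disc} discusses what remains open. Proofs are in the appendix.

\subsection{Notation}
Graphs are simple, have vertex set $[n]$, and are identified with their adjacency matrices. An $m$-set is a subset of $[n]$ of size $m$, and $\one_U$ is the indicator vector of $U$. Norms and inner products treat matrices as vectors. Scalar functions act entrywise. Logarithms are natural. The constant $C$ may change from line to line; it and the constants in $O(\cdot)$ depend only on $\delta$. The notation $\widetilde O(\cdot)$ also hides a fixed power of $\log n$. Throughout, $n$ is sufficiently large.

\section{Random graph model}\label{sec:model}
Let $\mathcal P_n$ be the set of symmetric matrices $P\in[0,1]^{n\times n}$ with zero diagonal and row sums at most $n/2$. We write $G\sim P$ if the edges of $G$ are independent with probabilities $P_{uv}$. Subject to the degree bound, this covers block models, random dot product graphs and latent position graphs, conditionally on their latent variables.

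Fix $\delta\in(0,1)$. Chatter in a set $S$ replaces $P$ by
\[
P^S_{uv}=\begin{cases}P_{uv}+\delta(1-P_{uv})&u,v\in S,\ u\ne v,\\ P_{uv}&\text{otherwise.}\end{cases}
\]
Thus each pair in $S$ gets one extra, independent chance to communicate. If $P$ equals $p$ on $S$, this is the change considered in \cite{WTPP}, with increment $\delta(1-p)$.

\section{Change-point detection with limited storage}\label{sec:problem}
The past graphs $G_{t-\tau},\dots,G_{t-1}\sim P$ are independent, with $P\in\mathcal P_n$ unknown. The current graph is independent of them, and we test
\[
H_0:\ G_t\sim P\qquad\text{against}\qquad H_A:\ G_t\sim P^S,
\]
where $S$ is a uniformly random $m$-set, independent of the past.

An \emph{$s$-bit detector} first maps the $\tau$ past graphs jointly to a summary in $\{0,1\}^s$. It then decides from the summary and $G_t$ whether to raise an alarm. Both steps may depend on $n,m,\delta$ and on a common random seed independent of the data. Only the summary counts as storage. The level $\alpha$ is the supremum over $P\in\mathcal P_n$ of the alarm probability under $H_0$. The power $\beta$ is the infimum over $P\in\mathcal P_n$ of the alarm probability under $H_A$. A sequence of detectors is \emph{consistent} if $\alpha\to0$ and $\beta\to1$.

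With bounded normalization windows and any radius, the scan statistic of \cite{WTPP} based on $\Psi$ is such a detector with $s=O(n\log n)$. The one based on $\Phi$ is such a detector with $s=O(n^2)$.

\section{A statistic based on sharp groups}\label{sec:stat}
A new random group has a sharp boundary: each member has excess connectivity to it, and no outsider does. Our detector remembers only the groups of the past that are nearly as sharp. Put
\[
\lambda=\log^2n,\qquad a=\delta/4,\qquad \epsilon=a/10,\qquad \chi(x)=\frac1{1+e^{-\lambda(x-a)}}.
\]

\subsection{Sharp sets and candidates}
For $M\in[0,1]^{n\times n}$, let $\bar M=M(I-\one\one^{T}/n)$ be $M$ with its rows centered. For $u\in[0,1]^n$, define the \emph{profile} $\pi_M(u)=\bar Mu/m$ and put $T_M(u)=\chi(\pi_M(u))$. An $m$-set $U$ is \emph{$c$-sharp} for $M$ if
\[
\|T_M(\one_U)-\one_U\|_1\le c\sqrt m .
\]
A \emph{$c$-net} of $M$ is a maximal family of $c$-sharp sets whose pairwise symmetric differences exceed $m/\lambda$. Choose a $20$-net by a fixed rule. The list $\mathcal C(M)$ of \emph{candidates} consists of the vectors $T_M(T_M(\one_U))$ for $U$ in this net. Put
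\[
\theta(u)=\frac{uu^T}{\|u\|_1^2},\qquad
\Lambda(u)=\sum_vu_v(1-u_v)+\Bigl|\sum_vu_v-m\Bigr|,\qquad
\sigma(u)=\frac a2-\frac{\Lambda(u)}{\sqrt m}.
\]
The probability matrix $\theta(u)$ locates a candidate, and $\sigma(u)$ scores its sharpness.

\subsection{The witness matrix}
There may be too many candidates to store, so we combine them in one matrix. Let $\theta_0$ have all entries $n^{-2}$ and let $b=\lambda^4$. The \emph{witness} $X_M$ is the unique minimizer over $X\in[-1,1]^{n\times n}$ of
\begin{equation}\label{eq:J}
J_M(X)=\frac{\epsilon\|X\|_2^2}{2n^2}+\frac1b\log\Bigl(1+\sum_{u\in\mathcal C(M)}e^{b(\sigma(u)-\langle\theta(u)-\theta_0,X\rangle)}\Bigr).
\end{equation}
It exceeds its overall average on each high-scoring candidate, but not appreciably on a fresh random set.

\subsection{The summary and the test}
Write $A=G_{t-1}$ and $B=G_t$, and put
\[
\rho=\lambda^7nm^{-3/4},\qquad d=\lceil\lambda^5(1+\rho^2/m^2)\rceil .
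\]
The seed is a $d\times n^2$ matrix $\Gamma$ with independent uniform entries $\pm d^{-1/2}$. The summary is $\sqrt d\,\Gamma X_A$, rounded to integers. Its entries are at most $n^2$ in absolute value, so it takes $O(d\log n)$ bits. Let $\widehat\Delta$ be $\Gamma X_B$ minus $d^{-1/2}$ times the summary. For $u\in\mathcal C(B)$ put
\[
\widehat e(u)=\langle\theta(u)-\theta_0,X_B\rangle-\langle\Gamma(\theta(u)-\theta_0),\widehat\Delta\rangle .
\]
The detector raises an alarm if $\|\widehat\Delta\|_2>2\rho$, or if some $u\in\mathcal C(B)$ has both $\sigma(u)\ge a/2-\epsilon$ and $\widehat e(u)<a/4$.

\section{Power estimates for the statistic}\label{sec:upper}
\begin{theorem}\label{thm:upper}
In the setting of \S~\ref{sec:problem}, let $\tau\ge1$ and $\log^{24}n\le m=o(n)$. The detector of \S~\ref{sec:stat} is consistent and stores $\widetilde O(1+n^2/m^{7/2})$ bits.
\end{theorem}

The exponent has the following informal explanation. Suppose that we keep the groups having at most about $j$ doubtful members. Each entry of a profile fluctuates by about $m^{-1/2}$. The decision whether to keep a group then has squared error about $1/(jm)$, while its location has squared relative error about $j/m^2$. These balance at $j=\sqrt m$, where both are $m^{-3/2}$. The witness reduces the effective number of groups to $n^2/m^2$, and the storage is the product of these two quantities.

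For large groups a simpler summary is available, namely the familiar total edge count.

\begin{proposition}\label{prop:count}
If $m/\sqrt n\to\infty$, there is a consistent detector with $O(\log n)$ bits.
\end{proposition}

\section{Power estimates for all detectors}\label{sec:lower}
\begin{theorem}\label{thm:lower}
In the setting of \S~\ref{sec:problem}, let $\tau,s\ge1$ and $\log^3n\le m\le\sqrt n$. Every $s$-bit detector satisfies
\[
\beta\le\alpha+\frac{C\log n}{n}\sqrt{\tau\,(s\,m^{7/2}+m^4)} .
\]
In particular, if $\tau$ is bounded and $m=o(\sqrt{n/\log n})$, then consistency requires $s=\Omega\bigl(n^2/(m^{7/2}\log^2n)\bigr)$.
\end{theorem}

The hard baseline contains groups at every stage of formation, from invisible to complete. Choose a ladder of about $\sqrt m$ groups at successive stages and advance each by one stage. The collection of stages then looks as though one almost complete group had been added. We show that a short summary notices neither the small advances nor a fresh draw of the members of the ladder. It therefore cannot notice the new group.

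\begin{corollary}\label{cor}
Fix $\tau$, $0<x<1$ and $0<y<2$. Let $m=\lfloor n^x\rfloor$, $s=\lfloor n^y\rfloor$ and
\[
x^*(y)=\min\Bigl\{\frac12,\ \frac{4-2y}{7}\Bigr\}.
\]
If $x>x^*(y)$, some $s$-bit detector is consistent. If $x<x^*(y)$, every $s$-bit detector has $\beta\le\alpha+o(1)$. The same holds when $s$ is multiplied by a fixed power of $\log n$.
\end{corollary}

The storage of $\Psi$ corresponds to $y=1$, and $x^*(1)=2/7$. Also $x^*(y)=1/2$ for all $y\le1/4$, so that $n^{1/4}$ bits give no better exponent than one edge count.

\section{Conclusion \& Discussion}\label{sec:disc}
For randomly placed chatter over an arbitrary baseline in $\mathcal P_n$, the scale $\sqrt n$ of \cite{WTPP} can be lowered to $n^{2/7+o(1)}$ with no more storage than $\Psi$ uses. With a bounded window, no streaming version of $\Phi$ and no other statistic can lower the exponent further at that storage. Three questions are left open.
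\begin{enumerate}
\item Our detector searches over vertex sets. We make no claim about polynomial time. Even for a constant baseline, efficient detection polynomially below $\sqrt n$ is believed to be impossible.
\item Theorem~\ref{thm:lower} weakens as $\tau$ grows. We do not know the storage needed with a very long past, or with many graphs after the change.
\item We have treated detection only. We do not know whether the same storage suffices to identify $S$.
\end{enumerate}

\appendix[Proofs of the stated results]
We use Hoeffding's inequality, also for sampling without replacement \cite{Hoef}, and the Chernoff, Pinsker and Efron--Stein inequalities \cite{BLM}. The last is used in the following form, which extends to Hilbert spaces coordinatewise. If $f$ is a function of independent variables and $f_i$ does not depend on the $i$th, then $\E\|f-\E f\|^2\le\sum_i\E\|f-f_i\|^2$.

\subsection{The upper bound}
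In this subsection $m\ge\lambda^{12}$. The entries of $\bar M$ lie in $[-1,1]$, so
\[
\|\pi_M(u)-\pi_M(u')\|_\infty\le\|u-u'\|_1/m .
\]
Both $\log\chi$ and $\log(1-\chi)$ are $\lambda$-Lipschitz. Hence, for any set $U$ and any $x,x'\in\mathbb R^n$,
\begin{equation}\label{eq:key}
\|\chi(x')-\one_U\|_1\le e^{\lambda\|x-x'\|_\infty}\|\chi(x)-\one_U\|_1,
\end{equation}
and the same holds on any subset of the coordinates.

\begin{lemma}\label{lem:sharp}
Let $M\in[0,1]^{n\times n}$ and $c\le100$.
\begin{enumerate}
\item[(a)] If $U,U'$ are $c$-sharp and their profiles differ by at most $2/\lambda$ in each coordinate, then $|U\triangle U'|\le900\sqrt m$. In particular, each $c$-sharp set is within $900\sqrt m$ of a member of any $c$-net.
\item[(b)] A $c$-net has at most $e^{2\lambda^3}$ members.
\item[(c)] If $U$ is $c$-sharp and $u=T_M(T_M(\one_U))$, then $\|u-\one_U\|_1=O(\sqrt m)$ and $\langle\theta(u),\bar M\rangle\ge a/2$.
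\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{eq:key}, $\|T_M(\one_{U'})-\one_U\|_1\le e^2c\sqrt m$, so $|U\triangle U'|\le(1+e^2)c\sqrt m$. By maximality, a $c$-sharp set is within $m/\lambda$ of a member of the net, and their profiles are then within $1/\lambda$.

(b) Sample $q=\lceil\lambda^2\log n\rceil$ elements of $U$ with replacement and average the corresponding columns of $\bar M$. The entries of each row lie in an interval of length one. So the average is within $1/\lambda$ of $\pi_M(\one_U)$ in all coordinates, except with probability at most $2ne^{-2q/\lambda^2}<1$. Fix one successful sample for each member of the net. Since $900\sqrt m<m/\lambda$, part (a) shows that different members have different samples. There are $n^q\le e^{2\lambda^3}$ possible samples.

(c) The profiles of $\one_U$ and $T_M(\one_U)$ are within $c/\sqrt m\le1/\lambda$, so \eqref{eq:key} gives the first claim. All but $2c\sqrt m$ vertices of $U$ have $\pi_M(\one_U)_v\ge a$. Thus $m^{-2}\one_U^T\bar M\one_U\ge a-O(m^{-1/2})$. Finally, $\|\theta(u)-\theta(\one_U)\|_1=O(m^{-1/2})$.
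\end{proof}

\begin{lemma}\label{lem:match}
Let $A,B\sim P$ and $\nu=\lambda^4m^{-3/4}$. With probability $1-o(1)$, uniformly in $P$, there is a partial matching between $\mathcal C(A)$ and $\mathcal C(B)$ such that matched candidates satisfy
\[
|\sigma(u)-\sigma(u')|\le\nu,\qquad\bigl\|\sqrt{\theta(u)}-\sqrt{\theta(u')}\bigr\|_2\le\nu,
\]
and every unmatched candidate has $\sigma(u)\le-3$.
\end{lemma}
\begin{proof}
Let $M$ be $A$ or $B$, and put $Z=\bar M-\bar P$. Centering a vector does not increase its Euclidean norm. Hence, for fixed $y,u\in\mathbb R^n$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoef}
\Pr\bigl(|y^TZu|>q\|y\|_2\|u\|_2\bigr)\le2e^{-q^2}.
\end{equation}

\emph{Step 1: sharp sets of $M$ are sharp for $P$.} Let $j=\lfloor\sqrt m\rfloor$. Apply \eqref{eq:hoef} with $q=\sqrt{jm}/\lambda$ to all indicators $u$ of $m$-sets and all $y\in\{0,\pm1\}^n$ with $j$ nonzero entries. The total failure probability is at most $2n^m(2n)^je^{-jm/\lambda^2}=o(1)$. Outside this event, for every $m$-set $U$, fewer than $j$ coordinates of $Z\one_U/m$ exceed $1/\lambda$ in absolute value. Apply \eqref{eq:key} to the other coordinates. As $20e+1<100$, every set that is $20$-sharp for $M$ is $100$-sharp for $P$.

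\emph{Step 2: comparison with a fixed reference.} Fix a $100$-net $\mathcal Y$ of $P$. For $Y\in\mathcal Y$ define the nonrandom vectors
\[
x^0=\pi_P(\one_Y),\qquad u^1=\chi(x^0),\qquad x^1=\pi_P(u^1),\qquad u^2=\chi(x^1),
\]
and put $h_v=u^1_v(1-u^1_v)$. Sharpness gives $\sum_vh_v\le100\sqrt m$ and $\|x^1-x^0\|_\infty\le100/\sqrt m$. Let $g$ denote either $\chi$ or $\chi(1-\chi)$. Since $\chi'=\lambda\chi(1-\chi)$, at all points within $1/\lambda$ of $x^0_v$ we have
\begin{equation}\label{eq:der}
|g'|=O(\lambda h_v),\qquad|g''|=O(\lambda^2h_v),\qquad|(\sqrt\chi)'|^2=O(\lambda^2h_v).
\end{equation}
In particular $\|g'(x^1)\|_2=O(\lambda m^{1/4})$.

Apply \eqref{eq:hoef} with $q=\lambda^2$, with $u\in\{\one_Y,u^1\}$, and with $y$ a coordinate vector or $g'(x^1)$. By Lemma~\ref{lem:sharp}(b) we can take a union bound over $\mathcal Y$. With probability $1-o(1)$, for all $Y$,
\begin{equation}\label{eq:noise}
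\frac{\|Z\one_Y\|_\infty+\|Zu^1\|_\infty}{m}=O(\lambda^2m^{-1/2}),\qquad
\frac{|g'(x^1)^TZu^1|}{m}=O(\lambda^3m^{-1/4}).
\end{equation}

Now let $U$ be any $m$-set with $|U\triangle Y|\le900\sqrt m$. Then $\|\pi_M(\one_U)-x^0\|_\infty=O(\lambda^2m^{-1/2})=o(1/\lambda)$. By \eqref{eq:der}, $\|T_M(\one_U)-u^1\|_1=O(\lambda^3)$. Thus $x=\pi_M(T_M(\one_U))$ satisfies
\[
\|x-x^1-Zu^1/m\|_\infty=O(\lambda^3/m),\qquad\|x-x^1\|_\infty=O(\lambda^2m^{-1/2}).
\]
Taylor's formula, \eqref{eq:der} and \eqref{eq:noise} give
\[
\Bigl|\sum_vg(x_v)-\sum_vg(x^1_v)\Bigr|=O(\lambda^3m^{-1/4}+\lambda^6m^{-1/2})=O(\lambda^3m^{-1/4}).
\]
So $u=\chi(x)=T_M(T_M(\one_U))$ has $|\sigma(u)-\sigma(u^2)|=O(\lambda^3m^{-3/4})$.

By \eqref{eq:der} we also have $\|\sqrt u-\sqrt{u^2}\|_2^2=O(\lambda^6m^{-1/2})$. Both square-root vectors have norm $(1+o(1))\sqrt m$. Normalizing them and taking outer products gives $\|\sqrt{\theta(u)}-\sqrt{\theta(u^2)}\|_2=O(\lambda^3m^{-3/4})$.

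\emph{Step 3: the matching.} By Step 1 and Lemma~\ref{lem:sharp}(a), each member $U$ of the net of $M$ is within $900\sqrt m$ of some $Y\in\mathcal Y$. Since $\sqrt m=o(m/\lambda)$, this reference $Y$ is unique, and different members have different references. Match the candidates of $A$ and $B$ that have the same reference. Step 2 gives the two bounds for matched candidates.

Suppose that $u=\chi(x)\in\mathcal C(A)$ has reference $Y$ and $\sigma(u)>-3$. Then $\Lambda(u)<4\sqrt m$. Rounding $u$ to a $0$--$1$ vector moves it by at most $2\sum_vu_v(1-u_v)$ in $\ell_1$. Correcting the number of ones then gives an $m$-set $U'$ with
\[
\|u-\one_{U'}\|_1\le4\Lambda(u)\le16\sqrt m .
\]
By Lemma~\ref{lem:sharp}(c), $|U'\triangle Y|=O(\sqrt m)$. By \eqref{eq:noise} for $B$, the profile $\pi_B(\one_{U'})$ is within $o(1/\lambda)$ of $x^0$, and hence of $x$. So \eqref{eq:key} shows that $U'$ is $20$-sharp for $B$. Some member of the net of $B$ is therefore within $O(\sqrt m)$ of $Y$, and its reference must be $Y$. Thus $u$ is matched. The argument for $\mathcal C(B)$ is symmetric.
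\end{proof}

\begin{lemma}\label{lem:witness}
(a) For every $M$ and every $u\in\mathcal C(M)$, we have $\langle\theta(u)-\theta_0,X_M\rangle\ge\sigma(u)-\epsilon$.

(b) If the matching of Lemma~\ref{lem:match} exists, then $\|X_A-X_B\|_2\le\rho$.
\end{lemma}
\begin{proof}
(a) We have $\langle\theta_0,\bar M\rangle=0$ and $\sigma\le a/2$. By Lemma~\ref{lem:sharp}(c), every exponent in \eqref{eq:J} is nonpositive at $X=\bar M$. Hence
\[
\sigma(u)-\langle\theta(u)-\theta_0,X_M\rangle\le J_M(X_M)\le J_M(\bar M)\le\frac\epsilon2+\frac{2\lambda^3+1}{b}\le\epsilon .
\]

(b) An unmatched candidate has exponent at most $-b$ for every $X$. Deleting these candidates changes the objective uniformly by at most $e^{2\lambda^3-b}$. The objective is $\epsilon n^{-2}$-strongly convex, so its minimizer moves by $o(1)$. It suffices to compare the minimizers $X,X'$ of the two reduced objectives.

Index the matched pairs by $i\ge1$, with data $(\sigma_i,\theta_i)$ and $(\sigma_i',\theta_i')$. Include $i=0$, with $\sigma_0=\sigma_0'=0$ and $\theta_0'=\theta_0$. Define probability vectors
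\[
\mu_i\propto e^{b(\sigma_i-\langle\theta_i,X\rangle)},\qquad\mu_i'\propto e^{b(\sigma_i'-\langle\theta_i',X'\rangle)},
\]
and matrices
\[
\kappa=n^2\sum_i\mu_i\theta_i,\qquad\kappa'=n^2\sum_i\mu_i'\theta_i',\qquad\tilde\kappa=n^2\sum_i\mu_i'\theta_i .
\]
The gradient of the first objective at $X$ has entries $n^{-2}(\epsilon X-\kappa+1)$. The optimality conditions therefore read $X=H(\kappa)$ and $X'=H(\kappa')$, where $H(y)$ is $(y-1)/\epsilon$ clipped to $[-1,1]$.

By Cauchy--Schwarz, $\|\theta_i-\theta_i'\|_1\le2\nu$. Pinsker's inequality, applied in both directions, gives
\begin{align*}
\|\mu-\mu'\|_1^2&\le\sum_i(\mu_i-\mu_i')\log(\mu_i/\mu_i')\\
&=b\sum_i(\mu_i-\mu_i')\bigl[\sigma_i-\sigma_i'-\langle\theta_i-\theta_i',X'\rangle-\langle\theta_i,X-X'\rangle\bigr]\\
&\le3b\nu\|\mu-\mu'\|_1-bn^{-2}\langle\kappa-\tilde\kappa,X-X'\rangle .
\end{align*}
This gives the first of the bounds
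\begin{equation}\label{eq:two}
\langle\kappa-\tilde\kappa,X-X'\rangle\le\tfrac94bn^2\nu^2,\qquad
\bigl\|\sqrt{\tilde\kappa}-\sqrt{\kappa'}\bigr\|_2^2\le n^2\nu^2 .
\end{equation}
The second follows from the convexity of $(y,y')\mapsto(\sqrt y-\sqrt{y'})^2$.

Now consider a single entry. Put $D=|X-X'|\le2$, $L=|\kappa-\kappa'|\ge\epsilon D$ and $q=|\sqrt{\tilde\kappa}-\sqrt{\kappa'}|$. If $D>0$ then $\min(\kappa,\kappa')\le2$, so $\kappa'\le2+L$ and
\[
|\tilde\kappa-\kappa'|\le2q\sqrt{\kappa'}+q^2\le3q+L/2+3q^2 .
\]
Since $H$ is nondecreasing,
\[
(\kappa-\tilde\kappa)(X-X')\ge D(L/2-3q-3q^2)\ge\epsilon D^2/4-15q^2/\epsilon .
\]
This also holds when $D=0$. Summing over the entries and using \eqref{eq:two} gives $\|X-X'\|_2=O(\lambda^2n\nu)=o(\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The storage is $O(d\log n)=\widetilde O(1+n^2/m^{7/2})$.

By \cite{Ach}, for a fixed vector $x$ and $0<\eta\le1/2$, we have $|\|\Gamma x\|_2^2-\|x\|_2^2|\le\eta\|x\|_2^2$ except with probability $2e^{-d\eta^2/6}$. By polarization, $|\langle\Gamma x,\Gamma y\rangle-\langle x,y\rangle|\le\eta\|x\|_2\|y\|_2$ except with probability $4e^{-d\eta^2/6}$. Take $\eta=\lambda^2/\sqrt d$, so that $\eta=o(1)$ and $\eta\rho/m=o(1)$.

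Condition on $A$ and $B$, and put $\Delta=X_B-X_A$. There are at most $e^{2\lambda^3}$ candidates $u\in\mathcal C(B)$, and each has $\|\theta(u)-\theta_0\|_2\le\|\theta(u)\|_2\le2/m$. Rounding gives $\|\widehat\Delta-\Gamma\Delta\|_2\le1$. A union bound shows that, with probability $1-o(1)$, both of the following hold.
\begin{enumerate}
\item[(i)] If $\|\Delta\|_2\le\rho$ then $\|\widehat\Delta\|_2\le2\rho$. If $\|\Delta\|_2>4\rho$ then $\|\widehat\Delta\|_2>2\rho$.
\item[(ii)] If $\|\Delta\|_2\le4\rho$, then $\widehat e(u)=\langle\theta(u)-\theta_0,X_A\rangle+o(1)$ uniformly over $u\in\mathcal C(B)$.
\end{enumerate}

Under $H_0$, the matching exists with probability $1-o(1)$, and then $\|\Delta\|_2\le\rho$. A candidate $u\in\mathcal C(B)$ with $\sigma(u)\ge a/2-\epsilon$ is matched. Lemma~\ref{lem:witness}(a), applied to its partner, gives
\[
\langle\theta(u)-\theta_0,X_A\rangle\ge a/2-2\epsilon-3\nu=0.3a-o(1).
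\]
By (i) and (ii) there is no alarm.

Under $H_A$, put $p_v=n^{-1}\sum_uP_{vu}\le1/2$. Apply Hoeffding's inequality to the choice of $S$ and then to the edges of $B$, and recall that $m=o(n)$. With probability $1-o(1)$, uniformly in $v$,
\[
\pi_B(\one_S)_v=\delta(1-p_v)\one_{\{v\in S\}}+o(1).
\]
This is at least $2a-o(1)$ on $S$ and is $o(1)$ elsewhere. So $\chi$ maps every vector within $a/2$ of this profile to within $ne^{-\lambda a/3}=o(1)$ of $\one_S$ in $\ell_1$. In particular $S$ is $20$-sharp for $B$, and the net of $B$ has a member within $900\sqrt m$ of $S$. The corresponding candidate has $\|u-\one_S\|_1=o(1)$, so $\sigma(u)=a/2-o(1)$. Moreover,
\[
\langle\theta(u)-\theta_0,X_A\rangle=m^{-2}\one_S^TX_A\one_S-n^{-2}\one^TX_A\one+o(1).
\]
The set $S$ is uniform and independent of $A$, and $X_A$ has entries in $[-1,1]$. Given $A$, the difference on the right therefore has mean $O(1/m)$ and variance $O(1/m)$. By (i) and (ii) an alarm is raised with probability $1-o(1)$. All the estimates are uniform in $P$.
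\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Store the number of edges of $G_{t-1}$, and raise an alarm if $G_t$ has at least $\delta m^2/10$ more. Given $S$, the difference has variance at most $n^2/4$. Its mean is zero under $H_0$. Under $H_A$ its mean is $\delta\sum_{\{u,v\}\subset S}(1-P_{uv})$. The average of $1-P_{uv}$ over the pairs in $S$ has expectation at least $1/2-o(1)$ and variance $O(1/m)$. So this mean is at least $\delta m^2/5$ with probability $1-o(1)$. Chebyshev's inequality completes the proof.
\end{proof}

\subsection{The lower bound}
For a nonnegative vector $W$ indexed by the pairs $e$ of vertices, put $P(W)_e=1-\frac34e^{-W_e}$. Let $\gamma=-\log(1-\delta)$. Chatter in $S$ adds $\gamma$ to $W_e$ for every $e\subset S$.

Fix an $s$-bit detector. Given the seed, let $p_i(W)$ be the probability of summary $i$ when the past graphs are drawn from $P(W)$. Regard $F(W)=(\sqrt{p_i(W)})_i$ as a unit vector in the Hilbert space of square-integrable $\mathbb R^{2^s}$-valued functions of the seed. Each $p_i$ is either identically zero or smooth and positive, and there are finitely many summary maps, so $F$ is smooth. The total variation distance between the laws of (seed, summary) at $W$ and $W'$ is at most $\|F(W)-F(W')\|$.

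Write $\partial_e$ for the partial derivative in $W_e$ and $\partial_h$ for the derivative in direction $h$. The next lemma is a case of the bound in \cite{BHO}; we include its short proof.

\begin{lemma}\label{lem:fisher}
For all $W$ and $h$, we have $\sum_e\|\partial_eF\|^2\le2\tau s$ and $\|\partial_hF\|^2\le\tau\|h\|_2^2$.
\end{lemma}
\begin{proof}
Fix the seed. The score of the past graphs has coordinates $\Xi_e=\sum_{j=1}^\tau((G_{t-j})_e-P_e)/P_e$. As $P_e\ge1/4$, we have $\E\langle h,\Xi\rangle^2\le3\tau\|h\|_2^2$, and Hoeffding's lemma gives $\E e^{\langle h,\Xi\rangle}\le e^{2\tau\|h\|_2^2}$.

Let $g_i$ be the conditional mean of $\Xi$ given summary $i$. Then $\nabla\sqrt{p_i}=\frac12\sqrt{p_i}\,g_i$, and Jensen's inequality gives the second claim. It also gives $p_ie^{\langle h,g_i\rangle}\le e^{2\tau\|h\|_2^2}$. Taking $h=g_i/(4\tau)$ yields $\|g_i\|_2^2\le8\tau\log(1/p_i)$. So $\sum_i\|\nabla\sqrt{p_i}\|_2^2\le2\tau\sum_ip_i\log(1/p_i)\le2\tau s$. Now average over the seed.
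\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put
\[
R=\lceil\sqrt m\rceil,\qquad c_0=\min\Bigl\{1,\frac1{8\gamma}\Bigr\},\qquad K=\frac{c_0n^2}{m^2\log n},\qquad\eta^2=\frac{\tau(s+\sqrt m)\,m^{3/2}\log n}{K}.
\]
We must show that $\beta\le\alpha+C\eta$.

\emph{Groups.} A \emph{pattern} $x=(v_i,\zeta_i)_{i\le m}$ consists of independent uniform vertices $v_i\in[n]$ and independent uniform marks $\zeta_i\in[0,1]$. At \emph{stage} $z\ge0$, member $i$ takes part with strength
\[
\phi_i(z)=\min\{1,c(z)\zeta_i\},\qquad c(z)=\Bigl(\frac{R}{\max\{z,1\}}-1\Bigr)_+ .
\]
For $-1\le z<0$ put $\phi_i(z)=(1+z)\phi_i(0)-z$. A \emph{group} is a pattern together with a stage. Its weight is
\[
w(x,z)=\gamma\sum_{i<j}\phi_i(z)\phi_j(z)\,\mathbf e_{v_iv_j},
\]
where $\mathbf e_{uv}$ is the coordinate vector of the pair $\{u,v\}$. We set $\mathbf e_{vv}=0$ and $\partial_{vv}=0$. The weight vanishes for $z\ge R$ and is constant for $0\le z\le1$. If the $v_i$ are distinct, then $w(x,-1)$ is exactly chatter in $\{v_1,\dots,v_m\}$.

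\emph{Background and ladder.} For $r=0,\dots,R$, take $K_r=\lceil K/(r+1)\rceil$ groups of \emph{class} $r$. Their stages are uniform on $[r-1,r+1]$ if $r\ge1$, and uniform on $[-1,0]$ if $r=0$. Let $W_0$ be the sum of their weights. Next take patterns $x_1,\dots,x_R$ and uniform offsets $\xi_r\in[0,1]$, and define the \emph{ladder}
\[
L_y=\sum_{r=1}^Rw(x_r,\,r+\xi_r-y),\qquad0\le y\le1 .
\]
We assign its $r$th group to class $r$. Finally take one more pattern $x$, the \emph{new group}, and assign it to class $0$. All these choices are independent.

In $L_0$ the group of class $R$ has weight zero. In $L_1$ the group of class $1$ has weight $w(x_1,0)$. The other groups of $L_0$ and $L_1$ agree in law after a shift of index. Hence
\begin{equation}\label{eq:shift}
(W_0,\ L_1)\ \overset{d}{=}\ (W_0,\ L_0+w(x,0)).
\end{equation}
The weights before and after the change will be
\[
W=W_0+L_0,\qquad W'=W+w(x,-1).
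\]

\emph{Regularity.} The total number of groups is at most $K(1+\log(R+1))+2R+2\le c_0n^2/m^2$. With probability $1-O(n^{-40})$ the following hold.
\begin{enumerate}
\item[(R1)] Each pair of vertices equals $\{v_i,v_j\}$ for at most $10^4\log n$ choices of a group and indices $i<j$.
\item[(R2)] Each vertex equals $v_i$ for at most $2c_0n/m$ choices of a group and an index $i$.
\item[(R3)] Each group of class $r$ has at most $4m(r+1)/R$ marks below $2(r+1)/R$.
\end{enumerate}
Indeed, (R2) and (R3) follow from Chernoff's bound, because $n/m\ge\sqrt n$ and $2m/R\ge\log^{3/2}n$. For (R1), a given pattern uses some vertex $100$ times with probability at most $n(m/n)^{100}\le n^{-49}$. A given pair lies in a given pattern with probability at most $m^2/n^2$. It therefore lies in $q=\lceil\log n\rceil$ or more patterns with probability at most $1/q!$. A union bound gives (R1).

Under (R2), the total weight at any vertex is at most $2\gamma c_0n\le n/4$. Since $P(W)_e\le\frac14+W_e$, both $P(W)$ and $P(W')$ then belong to $\mathcal P_n$.

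\emph{Derivative bounds.} Consider the background and the ladder at a fixed $y$, with or without the new group. Evaluate all derivatives of $F$ at the total weight. For a group $k$, let $w_k'$ be the derivative of its weight in its stage, which exists almost surely, and put
\[
D_k=\partial_{w_k'}F,\qquad\mathcal E_k=\sum_{i<j}\|\partial_{v_iv_j}F\|^2 .
\]
By (R1) and Lemma~\ref{lem:fisher},
\begin{equation}\label{eq:energy}
\sum_k\mathcal E_k\le C\tau s\log n .
\end{equation}

Put $Q_r=m^{3/2}/(r+1)$, so that $Q_r/K_r\le m^{3/2}/K$. In class $r\ge1$, the derivative $\phi_i'(z)$ vanishes unless $1<z<R$ and $(R/z-1)\zeta_i<1$. In that case $\zeta_i<2z/R\le2(r+1)/R$ and $|\phi_i'|=R\zeta_i/z^2\le2/z\le6/(r+1)$. In class $0$, it vanishes unless $\zeta_i<2/R$, and $|\phi_i'|\le1$. So (R3) and Cauchy--Schwarz give, for a group $k$ of any class $r$,
\begin{equation}\label{eq:speed}
\sum_{i<j}\bigl((\phi_i\phi_j)'\bigr)^2\le2m\sum_i(\phi_i')^2\le CQ_r,\qquad\|D_k\|^2\le CQ_r\mathcal E_k .
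\end{equation}

\emph{The ladder is hidden.} Fix $y$ and omit the new group. Shuffle the groups of each class uniformly, and let $\mathcal L$ denote the resulting lists of patterns and stages. These determine the total weight and every $D_k$ and $\mathcal E_k$. For $r\ge1$, let $I_r$ be the set of groups of class $r$ with stage in $[r-y,r+1-y]$.

The stage of the $r$th ladder group has density, relative to a background stage, equal to twice the indicator of this interval. By Bayes' formula, given $\mathcal L$, the ladder groups $k_1,\dots,k_R$ are independent and $k_r$ is uniform on $I_r$. Also $|I_r|-1$ is binomial with parameters $K_r\ge\sqrt n$ and $1/2$. We may therefore add to the regularity event the condition that $|I_r|\ge K_r/4$ for all $r\geq1$. This event is determined by $\mathcal L$. On it, \eqref{eq:energy} gives
\begin{equation}\label{eq:avg}
\E\Bigl[\sum_{r=1}^RQ_r\mathcal E_{k_r}\Bigm|\mathcal L\Bigr]\le\frac{4m^{3/2}}K\sum_k\mathcal E_k\le C\eta^2 .
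\end{equation}

Off the regularity event we still have $\|\partial_eF\|^2\le\tau$ and $|\phi_i'|\le2$. Each derivative expression integrated in the three steps below is then at most $C\tau m^5$. That event contributes $O(\tau n^{-37})=O(\eta^2)$, which we absorb in the constants.

\emph{Step 1: advancing the ladder.} We have $\frac{d}{dy}F(W_0+L_y)=-\sum_rD_{k_r}$. Put $h=\sum_r|I_r|^{-1}\sum_{k\in I_r}w_k'$. By conditional independence,
\[
\E\Bigl[\bigl\|\sum_rD_{k_r}\bigr\|^2\Bigm|\mathcal L\Bigr]\le\sum_r\E\bigl[\|D_{k_r}\|^2\bigm|\mathcal L\bigr]+\|\partial_hF\|^2 .
\]
The sum on the right is at most $C\eta^2$, by \eqref{eq:speed} and \eqref{eq:avg}. By (R1), Cauchy--Schwarz in each coordinate, and \eqref{eq:speed},
\[
\|h\|_2^2\le C\log n\sum_r\frac{Q_r}{|I_r|}\le\frac{CRm^{3/2}\log n}{K}.
\]
So Lemma~\ref{lem:fisher} gives $\|\partial_hF\|^2\le C\eta^2$. Integrating over $y$,
\begin{equation}\label{eq:s1}
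\E\|F(W_0+L_1)-F(W)\|^2\le C\eta^2 .
\end{equation}

\emph{Step 2: redrawing the ladder.} Let $\bar F=\E[F(W_0+L_1)\mid W_0]$. Given $W_0$, apply the Efron--Stein inequality to the offsets $\xi_r$ and to the pairs $(v_i,\zeta_i)$ of the ladder groups. For $\xi_r$, compare with the value at $\xi_r=0$. By Cauchy--Schwarz its contribution is at most $\E\|D_{k_r}\|^2$.

For a pair $(v_i,\zeta_i)$ of the $r$th group, fix all other variables. The stage $z$ lies in $[r-1,r]$, so $c=c(z)\le3R/(r+1)$. Write $f(v,\phi)$ for the value of $F$ when this member is vertex $v$ and has strength $\phi$. The value $f_0=f(v,0)$ does not depend on $v$. For every $v$ and $\zeta$,
\[
\|f(v,\min\{1,c\zeta\})-f_0\|^2\le\int_0^{\min\{1,c\}}\|\partial_\phi f(v,\phi)\|^2\,d\phi\le c\int_0^1\|\partial_\phi f(v,\min\{1,c\zeta'\})\|^2\,d\zeta' .
\]
The last integral is an expectation over the mark. Also $\partial_\phi f=\gamma\sum_{j\ne i}\phi_j\partial_{v_iv_j}F$, so $\|\partial_\phi f\|^2\le\gamma^2m\sum_{j\ne i}\|\partial_{v_iv_j}F\|^2$. Summing over $i$, the members of this group contribute at most
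\[
\frac{6\gamma^2mR}{r+1}\,\E\,\mathcal E_{k_r}\le CQ_r\,\E\,\mathcal E_{k_r}.
\]
Now \eqref{eq:speed} and \eqref{eq:avg}, at $y=1$, bound the sum of all contributions by $C\eta^2$. Since $\bar F$ is a function of $W_0$, \eqref{eq:shift} gives
\begin{equation}\label{eq:s2}
\E\|F(W+w(x,0))-\bar F\|^2=\E\|F(W_0+L_1)-\bar F\|^2\le C\eta^2 .
\end{equation}

\emph{Step 3: completing the new group.} Give the new group a uniform stage in $[-1,0]$ and add it to $W$. It is then exchangeable with the $K_0$ background groups of class $0$, and regularity is invariant under these exchanges. By Cauchy--Schwarz, \eqref{eq:speed} and \eqref{eq:energy},
\begin{equation}\label{eq:s3}
\E\|F(W')-F(W+w(x,0))\|^2\le\E\|D_{\rm new}\|^2\le\frac{CQ_0\tau s\log n}{K_0}+O(\eta^2)\le C\eta^2 .
\end{equation}

\emph{Conclusion.} By \eqref{eq:s1}--\eqref{eq:s3} and the triangle inequality, $\E\|F(W)-F(W')\|\le C\eta$. Consider two experiments, both with $G_t\sim P(W')$. The past graphs are drawn from $P(W)$ in the first and from $P(W')$ in the second. Given $(W,W')$, the current graph is independent of the seed and the summary. The two alarm probabilities therefore differ by at most $C\eta$.

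The vertices of $x$ are distinct except with probability at most $m^2/n$. When they are distinct, they form a uniform $m$-set independent of $W$. Thus the first experiment raises an alarm with probability at least $\beta-m^2/n-O(n^{-40})$. The second experiment has no change, so it raises an alarm with probability at most $\alpha+O(n^{-40})$. As $m^2/n\le\eta$, we obtain $\beta\le\alpha+C\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
If $x>1/2$, use Proposition~\ref{prop:count}. If $x>(4-2y)/7$, then $2-7x/2<y$ and Theorem~\ref{thm:upper} applies. If $x<x^*(y)$, both $sm^{7/2}/n^2$ and $m^4/n^2$ tend to zero polynomially fast, and Theorem~\ref{thm:lower} applies. Logarithmic factors in $s$ affect none of these comparisons.
\end{proof}

\end{document}
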